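\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\usepackage[a4paper,width=16.2cm,top=3cm,bottom=3cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}[theorem]
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\cX}{\mathcal X}
\newcommand{\cS}{\mathcal S}
\newcommand{\cF}{\mathcal F}
\newcommand{\cN}{\mathcal N}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Tr}{\operatorname{Tr}}

\title[Determinantal coresets beyond linear statistics]{Determinantal coresets beyond linear statistics:\\ independent dipoles, discrete convexity, and optimal transport}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Guarantees for coresets drawn from a determinantal point process (DPP) are usually proved one query at a time: a linear statistic has small variance, it concentrates, and a union bound concludes. We show that the covariance of the sample controls much more than its linear statistics.

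Our first result is a comparison principle. For every Hermitian kernel $K$, the difference of two independent samples is dominated by a sum of \emph{independent dipoles} $\delta_y-\delta_x$ with Poisson intensity $2|K(x,y)|^2$. The domination holds with constant one for all discretely convex functionals, among them optimal transport costs and their exponentials. It bounds the error uniformly over all Lipschitz queries, with no entropy term.

Our second result covers every strongly Rayleigh sample of fixed size, including $m$-DPPs. In any metric space and for any $q\ge1$, the $q$-Wasserstein distance from the sample to its mean is bounded by the corresponding moment of its covariances, with a constant depending only on $q$. In Euclidean space of any dimension, \emph{the whole configuration thus fluctuates no more than the sum of its points}, up to a universal factor.

As an application, a Vandermonde DPP built from complex monomials attains the worst-case optimal Wasserstein rate $m^{-1/d}$, and the rate $m^{-1/2-1/d}$ for each Lipschitz query. This holds on every planar data set, and on every data set in general position in even dimension $d$.
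\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Consider a data set $\cX$ of $n$ points, a class $\cF$ of queries $f:\cX\to\R$, and the total loss $L(f)=\sum_{x\in\cX}f(x)$. A random subset $\cS\subset\cX$ with inclusion probabilities $p(x)>0$ gives the unbiased estimate
\[
L_\cS(f)=\sum_{x\in\cS}\frac{f(x)}{p(x)}.
\]
It is an \emph{additive $\varepsilon$-coreset} if $n^{-1}|L_\cS(f)-L(f)|\le\varepsilon$ for all $f\in\cF$. One often wants more from a summary of the data than this guarantee for a parametric class.

\begin{example}[all Lipschitz queries]
If the model is chosen after the data have been compressed, a natural class is that of all $1$-Lipschitz functions. With equal weights, the uniform error is the Wasserstein distance $W_1$ between the empirical measures of $\cS$ and $\cX$.
\end{example}

\begin{example}[clustering with prescribed proportions]\label{eg:cap}
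Given centres $c_j$ and cluster proportions $\alpha_j$, the cost of the best fractional assignment is the squared $W_2$ distance from the data to $\sum_j\alpha_j\delta_{c_j}$. This loss is not a sum over data points. A sample within $W_2$ distance $\varepsilon$ of the data preserves its square root up to $\varepsilon$, for any number of centres and any proportions.
\end{example}

DPPs were proposed for coresets in \cite{TBA}. Bardenet, Ghosh, Simon-Onfroy and Tran \cite{BGST} proved that they can beat i.i.d.\ sampling. They treat $L_\cS(f)$ as a linear statistic, show that it concentrates at the scale of its true variance, and take a union bound over a finite-dimensional class. Later work has supplied further kernels, discretizations and losses \cite{JK,TGBG,CMRT}. This method does not apply directly to the two examples. The inequality of \cite{PP} does apply to nonlinear functionals, but it does not see the reduced variance and does not bound their expectations.

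Wasserstein bounds for repulsive processes form a separate literature; see \cite{Jal,LY,BDG,GA,Eq}. These results concern Euclidean domains and manifolds with a regular intensity, and use Fourier analysis, potential theory or heat flow. An arbitrary finite data set has no such structure.

We show that none is needed. Let $\cS'$ be an independent copy of a projection DPP $\cS$, both viewed as counting measures. We prove that
\begin{equation}\label{e:intro1}
\E V(\cS-\cS')\le \E V\Big(\sum_{x,y}N_{xy}(\delta_y-\delta_x)\Big),\qquad N_{xy}\sim\mathrm{Poisson}\big(2|K(x,y)|^2\big),
\end{equation}
for every discretely convex $V$, where the $N_{xy}$ are independent. There is a version for all Hermitian kernels. The Poisson sum has exactly twice the covariance of $\cS-\cS'$. So \eqref{e:intro1} replaces the DPP by independent variables while keeping its variance reduction.

For strongly Rayleigh samples of fixed size, any metric $\rho$ and any $q\ge 1$, we prove by a different argument that
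\begin{equation}\label{e:intro2}
\E\, W_q(\cS,\E\cS)^q\le (Cq)^q\sum_{x\ne y}\big|\operatorname{Cov}(1_{x\in\cS},1_{y\in\cS})\big|\,\rho(x,y)^q,
\end{equation}
with $C$ universal. For $q=2$ and the Euclidean metric, the sum is twice the total variance of $\sum_{x\in\cS}x$. An equal-weight sampler of this kind that estimates the mean of the data well is therefore a coreset for both examples above. To our knowledge, neither \eqref{e:intro1} nor \eqref{e:intro2} was known.

Section~\ref{s:back} gives the definitions. Section~\ref{s:res} states the results and applies them to an explicit sampler. Section~\ref{s:disc} discusses what remains open, and the proofs are in Section~\ref{s:app}.

\section{Background}\label{s:back}

We identify subsets and multisets with their counting measures, and write $\langle\varphi,a\rangle=\sum_x\varphi(x)a(x)$. The linear statistic of $\varphi$ is $\Lambda(\varphi)=\langle\varphi,\cS\rangle$.

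\subsection{Determinantal and strongly Rayleigh samples.}
A Hermitian matrix $0\preceq K\preceq I$ defines a DPP by $\P(A\subset\cS)=\det K_A$. Its complement is the DPP with kernel $I-K$. If $K$ is the projection onto the span of orthonormal vectors $u_1,\dots,u_m$, then $|\cS|=m$, and the points of $\cS$ listed in uniformly random order have law $|\det[u_i(x_j)]|^2/m!$. See \cite{Ly} for these facts.

A random subset is \emph{strongly Rayleigh} if $g(z)=\E\prod_{x\in\cS}z_x$ is \emph{stable}, meaning nonzero whenever all $z_x$ have positive imaginary part. Hermitian DPPs and $m$-DPPs are strongly Rayleigh \cite{BBL}. The property survives reweighting the law by $\prod_{x\in\cS}w(x)$ with $w>0$. A nonzero partial derivative of a stable polynomial is stable.

Let $\cS^x$ have the law of $\cS\setminus\{x\}$ given $x\in\cS$. We use the stochastic covering property \cite{BBL,PP} in the following form.
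\begin{itemize}
\item[(SC)] If $\cS$ is strongly Rayleigh of fixed size, then for each $x$ there is a coupling in which $\cS=\cS^x\cup\{\xi_x\}$ for a single point $\xi_x\notin\cS^x$.
\end{itemize}

\subsection{Covariance weights.}
Set
\[
\Gamma(x,y)=p(x)p(y)-\P(x,y\in\cS)\quad(x\ne y),\qquad \Gamma(x,x)=p(x)^2 .
\]
For strongly Rayleigh samples $0\le\Gamma(x,y)\le p(x)p(y)$, and for Hermitian DPPs $\Gamma(x,y)=|K(x,y)|^2$.

If the size is fixed, then $\sum_y\Gamma(x,y)=p(x)$, so $Q(x,y)=\Gamma(x,y)/p(x)$ is a Markov kernel. Taking expectations in (SC) shows that $\xi_x$ has law $Q(x,\cdot)$; for DPPs see \cite{MO}.

For a DPP of random size we add a point $\partial$ and put
\[
\bar\cX=\cX\cup\{\partial\},\qquad \Gamma(x,\partial)=\Gamma(\partial,x)=(K-K^2)(x,x),\qquad\Gamma(\partial,\partial)=0.
\]
Test functions are extended by $\varphi(\partial)=0$. The signed measures $\cS-\cS'$ and $\cS-p$ are extended to $\partial$ so that their total mass is zero. For fixed size we take $\bar\cX=\cX$. In both cases
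\begin{equation}\label{e:var}
\Var\Lambda(\varphi)=\frac12\sum_{x,y\in\bar\cX}\Gamma(x,y)\big(\varphi(x)-\varphi(y)\big)^2.
\end{equation}
For a pseudometric $\rho$ on $\bar\cX$ we write
\[
D_q=\sum_{x,y\in\bar\cX}\Gamma(x,y)\rho(x,y)^q,\qquad \Delta=\max_{x,y}\rho(x,y).
\]

\subsection{Transport and discrete convexity.}
For nonnegative measures $\alpha,\beta$ of equal mass, $W_q(\alpha,\beta)^q$ is the minimum of $\sum\pi(x,y)\rho(x,y)^q$ over couplings $\pi$. We do not normalize the mass. Thus $W_q(s\alpha,s\beta)=s^{1/q}W_q(\alpha,\beta)$, and adding the same measure to $\alpha$ and $\beta$ does not increase $W_q$. By duality $W_1(\alpha,\beta)=\|\alpha-\beta\|_\rho$, where
\[
\|a\|_\rho=\max\{\langle\varphi,a\rangle:\ \varphi(y)-\varphi(x)\le\rho(x,y)\text{ for all }x,y\}.
\]

\begin{definition}
Let $E$ be a finite set. Let $\mathcal D$ be either the set of multisets of a given size in $E$, or the set of vectors in $\mathbb Z^E$ with total mass zero. A function $V:\mathcal D\to\R$ is \emph{discretely convex} if
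\[
\sum_{x,y\in E}b(x)b(y)\,V(a+\delta_x+\delta_y)\ge0
\]
whenever $b\in\R^E$ sums to zero and all the points $a+\delta_x+\delta_y$ lie in $\mathcal D$.
\end{definition}

This says that the discrete Hessian is positive semidefinite in the directions that preserve mass. The property is kept under translations and nonnegative combinations. It is also kept under composition with the pushforward by a map $E'\to E$.

\begin{lemma}\label{l:ex}
The following functions are discretely convex:
\begin{enumerate}
\item[(a)] linear functions and convex quadratic forms;
\item[(b)] $a\mapsto\|a\|_\rho$, and the assignment cost $\sum_{j=1}^m\delta_{x_j}\mapsto\min_\sigma\sum_i c_i(x_{\sigma(i)})$, where $c_i:E\to[0,\infty)$ are arbitrary and $\sigma$ ranges over permutations;
\item[(c)] $e^{\lambda V}$, for $V$ discretely convex and $\lambda\ge0$.
\end{enumerate}
\end{lemma}

Part (b) belongs to the theory of M-convex functions \cite{Mu,HM}, and a similar Hessian condition is used for matroid ranks in \cite{DRY}. We include the short proof.

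\section{Theoretical results}\label{s:res}

We first compare DPPs with independent samples and deduce uniform coreset guarantees. We then treat Wasserstein distances of all orders, and end with an explicit sampler.

\subsection{Comparison with independent samples.}

\begin{theorem}[Orthonormal bases]\label{t:onb}
Let $\cS$ be a projection DPP, and let $u_1,\dots,u_m$ be any orthonormal basis of the range of its kernel. Let $Y_1,\dots,Y_m$ be independent with $\P(Y_i=x)=|u_i(x)|^2$. Then for every discretely convex $V$,
\[
\E V(\cS)\le\E V(\delta_{Y_1}+\dots+\delta_{Y_m}).
\]
\end{theorem}

For $V(a)=e^{\langle\varphi,a\rangle}$ this is Hadamard's determinant inequality. For stratified sampling, where the $u_i$ have disjoint supports, it is an equality.

A subspace need not have a well-localized orthonormal basis. However, its direct sum with its orthogonal complement has a canonical basis that is as localized as $K$. This gives our first main result.

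\begin{theorem}[Independent dipoles]\label{t:dip}
Let $\cS,\cS'$ be independent DPPs with the same Hermitian kernel. Put
\[
\Pi=\sum_{x,y\in\bar\cX}N_{xy}(\delta_y-\delta_x),
\]
where the $N_{xy}$ are independent Poisson variables with means $2\Gamma(x,y)$. Then for every discretely convex $V$ that is bounded below,
\[
\E V(\cS-\cS')\le\E V(\Pi).
\]
\end{theorem}

\begin{remark}\label{r:sharp}
By \eqref{e:var}, for quadratic $V$ the two sides differ by a factor of exactly $2$. The theorem is equally accurate for transport on trees. If $K$ is a projection and $\rho$ is a tree metric, then
\[
\tfrac12\E\|\Pi\|_\rho\le\E W_1(\cS,\cS')\le\E\|\Pi\|_\rho .
\]
The lower bound is proved in Section~\ref{s:pdip}.
\end{remark}

\subsection{Coresets without a union bound.}
We assume only that the weighted queries share a modulus of continuity:
\begin{equation}\tag{A}\label{A}
\Big|\frac fp(x)-\frac fp(y)\Big|\le\rho(x,y)\qquad\text{for all }f\in\cF\text{ and }x,y\in\bar\cX.
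\end{equation}
Every bounded class satisfies \eqref{A} when $\rho$ is the supremum over $f$ of the left side.

\begin{theorem}[Uniform error]\label{t:core}
Let $\cS$ be a DPP with a Hermitian kernel. Assume \eqref{A}, and let $Z=\sup_{f\in\cF}|L_\cS(f)-L(f)|$. Then
\[
\E Z\le\E\|\Pi\|_\rho\le2D_1,
\]
and for every $t>0$,
\[
\P\Big(Z>\E\|\Pi\|_\rho+2\sqrt{D_2t}+\frac{\Delta t}3\Big)\le e^{-t}.
\]
For each single $f\in\cF$, we have $|L_\cS(f)-L(f)|\le2\sqrt{D_2t}+\Delta t/3$ with probability at least $1-2e^{-t}$.
\end{theorem}

\begin{remark}
Unlike \cite[Theorem 4]{BGST}, the bound involves no dimension or covering number of $\cF$, and it holds for deviations of every size. For one query and the smallest admissible $\rho$ we have $D_2=2\Var L_\cS(f)$, so the last assertion is a Bernstein inequality at the scale of the true variance.
\end{remark}

\subsection{Wasserstein distances for strongly Rayleigh samples.}
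Our second main result does not use determinants. It applies in particular to $m$-DPPs.

\begin{theorem}[Covariances control transport]\label{t:wq}
Let $\cS$ be strongly Rayleigh of fixed size, and let $\cS'$ be an independent copy. For any pseudometric $\rho$,
\[
\E W_1(\cS,p)\le\E W_1(\cS,\cS')\le2D_1.
\]
There is a universal constant $C$ such that for all $q\ge1$ and $t>0$,
\[
\big(\E W_q(\cS,p)^q\big)^{1/q}\le Cq\,D_q^{1/q},\qquad
\P\Big(W_q(\cS,p)>Cq\big(D_q^{1/q}+\Delta t^{1/q}\big)\Big)\le e^{-t}.
\]
In particular, if $\cX$ lies in a Hilbert space, then
\begin{equation}\label{e:com}
\E W_2(\cS,p)^2\le 8C^2\ \E\Big\|\sum_{x\in\cS}x-\E\sum_{x\in\cS}x\Big\|^2.
\end{equation}
\end{theorem}

\begin{remark}\label{r:lower}
Read from left to right, \eqref{e:com} is a lower bound on variances. Let $\cX$ be a sufficiently fine grid in $[0,1]^d$ and $p\equiv m/n$. Every $m$-point set $A$ has $W_2(A,p)^2\ge c_d\,m^{1-2/d}$. Hence no strongly Rayleigh sampler of size $m$ with these marginals estimates the mean with squared error $o(m^{-1-2/d})$.
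\end{remark}

\begin{remark}
Some hypothesis on the sampler is needed. Let $\cS$ be $\{a,-a\}$ or $\{b,-b\}$ with equal probability, the four points being distinct. The sum of the points is constant, but $W_2(\cS,p)>0$. This sample is a DPP with a non-symmetric kernel: take $K(a,-a)=K(b,-b)=-1/2$ and all other entries equal to $1/2$.
\end{remark}

The proof of Theorem~\ref{t:wq} rests on a structural fact. Every strongly Rayleigh sample of fixed size is a stratified sample, with blurred strata and dependent draws.

\begin{theorem}[Hidden strata]\label{t:lab}
Let $\cS$ be strongly Rayleigh of size $m$. Write $p=\mu_1+\dots+\mu_m$ in any way as a sum of probability measures, and put $\nu_i(y)=\sum_x\mu_i(x)Q(x,y)$. Then, using extra randomness, the points of $\cS$ can be ordered as $(X_1,\dots,X_m)$ so that each $X_i$ has law exactly $\nu_i$.

Moreover, let $c_i:\cX\to[0,B]$ and $\kappa=\sum_i\langle c_i,\nu_i\rangle$, and let $v(\cS)$ be the assignment cost of Lemma~\ref{l:ex}(b). Then
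\[
\E v(\cS)\le\kappa,\qquad \P\big(v(\cS)>5\kappa+Bt\big)\le e^{-t}\quad(t>0).
\]
\end{theorem}

The closest earlier result is the monotone coupling of Lyons \cite{Ly}. It implies that a projection DPP can be ordered with $X_i\sim|u_i|^2$, for any orthonormal basis of the range.

\subsection{Application: calibrated holomorphic ensembles.}
Let $d=2k$ and identify $\R^d$ with $\mathbb C^k$. Let $\cX$ lie in the ball of radius $R$ about the origin. Fix a degree $\ell$ with $m=\binom{\ell+k}{k}<n$. For an $m$-subset $A$, let $M_A$ be the matrix of values on $A$ of the monomials in $z_1,\dots,z_k$ of total degree at most $\ell$.

Assume \emph{general position}, that is, $\det M_A\neq0$ for all $A$. In the plane this holds for any distinct points. In higher dimension it holds after an arbitrarily small generic perturbation. For weights $w>0$, consider the projection DPP
\begin{equation}\label{e:hol}
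\P(\cS=A)\propto|\det M_A|^2\prod_{x\in A}w(x).
\end{equation}
This is the Vandermonde sampler of \cite{TBA}, with weights and with complex monomials in place of real ones.

\begin{theorem}\label{t:hol}
The weights in \eqref{e:hol} can be chosen so that $p\equiv m/n$. With this choice, for every $t>0$, each of the following holds with probability at least $1-2e^{-t}$.
\begin{enumerate}
\item[(i)] For a given $1$-Lipschitz $f$,
\[
\tfrac1n|L_\cS(f)-L(f)|\le5R\,m^{-1/2-1/d}\sqrt t+Rt/m.
\]
\item[(ii)] For all $1$-Lipschitz $f$ simultaneously,
\[
\tfrac1n|L_\cS(f)-L(f)|\le5R\,m^{-1/d}+5R\,m^{-1/2-1/d}\sqrt t+Rt/m.
\]
\item[(iii)] With a universal constant $C'$,
\[
W_2\big(\tfrac1m\cS,\tfrac1n\cX\big)\le C'R\big(m^{-1/d}+\sqrt{t/m}\big).
\]
\end{enumerate}
\end{theorem}

\begin{remark}
The rate $m^{-1/d}$ cannot be improved by any $m$-point summary of a fine grid. In the plane, (ii) removes the factor $\sqrt{\log m}$ incurred by i.i.d.\ points \cite{AKT}. Also in the plane, (iii) gives equal-weight coresets of size $O(\varepsilon^{-2})$ for Example~\ref{eg:cap} on every data set. Uniform i.i.d.\ sampling needs order $\varepsilon^{-4}$ points on two separated clusters of equal size, because it misallocates a fraction of order $m^{-1/2}$ of the mass.
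\end{remark}

\begin{remark}
By (i) and a union bound over a net, the parametric classes of \cite{BGST} with uniformly Lipschitz queries have coresets of size $\varepsilon^{-2d/(d+2)}$, up to logarithms. The exponent in \cite{BGST} is $2d/(d+1)$. The rate in (i) is known for Bergman kernels on compact complex manifolds \cite{LB}, and for wavelet kernels on i.i.d.\ data with a regular density \cite{TGBG}. Here there is no model for the data and no density estimate. By Remark~\ref{r:lower}, the corresponding variance rate is optimal among equal-weight strongly Rayleigh samplers of fixed size.
\end{remark}

\begin{remark}
Theorem~\ref{t:wq} extends to projection DPPs of finite rank on compact metric spaces. The counts in the cells of a finite partition have generating polynomial $\det\sum_jz_jB_j$, with $B_j\succeq0$ and $\sum_jB_j=I$. Splitting each $B_j$ into rank-one terms realizes them as the counts of a finite projection DPP. One then lets the mesh tend to zero.

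The bound \eqref{e:D2} below holds, with the same proof, for any reference measure. So every planar orthogonal polynomial ensemble of $m$ points in a disc of radius $R$ has its empirical measure within $O(R/\sqrt m)$ of its mean, in expected $W_2$ distance. No regularity or connectedness is needed; compare \cite{Jal,GA}.
\end{remark}

\section{Discussion}\label{s:disc}

\subsection{Limitations.}
Ordinary convexity does not imply discrete convexity, so Theorem~\ref{t:dip} does not compare $\cS-\cS'$ with $\Pi$ in every norm. For small query classes, a union bound remains better than the uniform bound of Theorem~\ref{t:core}.

The quantities $D_q$ ignore cancellations between dipoles. They are informative for localized kernels, and can be poor for slowly decaying ones such as those of real orthogonal polynomials. The term $\E\|\Pi\|_\rho$ keeps these cancellations.

We have not optimized $C$, analysed the cost of computing the weights in \eqref{e:hol}, or run experiments. Theorem~\ref{t:hol} makes no claim of superiority over a stratification adapted to the data.

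\subsection{Future work.}
The main open question is whether $\E\|\cS-\cS'\|\le C\,\E\|\Pi\|$ for every norm. This would bound the uniform error of a DPP over any class by a Rademacher average of increments of the queries. We also do not know whether Theorem~\ref{t:dip} holds for all strongly Rayleigh samples, or whether the factor $q$ in Theorem~\ref{t:wq} is needed.

\section{Appendix}\label{s:app}

\subsection{Proof of Lemma~\ref{l:ex}}
Part (a) follows by expanding. For the other parts fix $a$ and a point $o\in E$, and put
\[
H(x,y)=V(a+\delta_x+\delta_y),\qquad G(x,y)=H(x,y)-H(x,o)-H(y,o)+H(o,o).
\]
The condition in the definition is equivalent to $G\succeq0$.

If $G\succeq0$, the entrywise exponential $e^{\lambda G}$ is positive semidefinite by the Schur product theorem. So is $e^{\lambda H}$, which differs from it by a positive diagonal scaling. This proves (c).

Each function in (b) is the minimum cost of a nonnegative integer flow whose net inflow on $E$ is the argument of $V$. For $\|\cdot\|_\rho$ the network is the complete directed graph on $E$. For the assignment cost there are $m$ additional nodes of supply one, with an arc of cost $c_i(x)$ from node $i$ to $x$.

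Let $J,J'$ be optimal flows for $\alpha,\beta$, and suppose $\alpha(x)>\beta(x)$. By flow decomposition of $J-J'$, there is a path to $x$ from some $z\in E$ with $\alpha(z)<\beta(z)$. It runs forward along arcs where $J>J'$ and backward along arcs where $J<J'$. Subtract this unit path from $J$ and add it to $J'$. Both flows stay nonnegative and their total cost is unchanged, so
\[
V(\alpha)+V(\beta)\ge V(\alpha-\delta_x+\delta_z)+V(\beta+\delta_x-\delta_z).
\]
With $\alpha=a+\delta_x+\delta_y$ and $\beta=a+\delta_z+\delta_o$, this exchange property gives
\[
H(x,y)+H(z,o)\ge\min\{H(x,z)+H(y,o),\ H(x,o)+H(y,z)\}.
\]
The inequality is trivial when $\{x,y\}$ meets $\{z,o\}$, so it holds for all $x,y,z$. It reads $G(x,y)\ge\min\{G(x,z),G(y,z)\}$, and $z=o$ gives $G(x,y)\ge0$.

For each $s\ge0$ the relation $G(x,y)>s$ is therefore symmetric and transitive. Its indicator matrix is a sum of all-ones blocks on disjoint sets, hence positive semidefinite. Integrating over $s$ gives $G\succeq0$. \qed

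\subsection{Proof of Theorem~\ref{t:onb}}
Let $\cS_k$ be the projection DPP of $u_1,\dots,u_k$, and let
\[
\Psi_k(x_1,\dots,x_k)=(k!)^{-1/2}\det[u_i(x_j)]_{i,j\le k}.
\]
Fix $k\ge2$ and a discretely convex function $U$ on multisets of size $k$, viewed as a symmetric function on $\cX^k$. Then $\E U(\cS_k)=\sum_{\cX^k} U|\Psi_k|^2$. Expanding along the last row,
\[
\Psi_k=\frac1{\sqrt k}\sum_{j=1}^kT_j,\qquad T_j=(-1)^{k-j}u_k(x_j)\Psi_{k-1}(x_1,\dots,\widehat{x_j},\dots,x_k).
\]
A permutation of the variables permutes the $T_j$ and multiplies them all by its sign. So $\sum U\,T_j\overline{T_l}$ takes one value for $j=l$ and one value for $j\ne l$.

The first value is $\E U(\cS_{k-1}+\delta_{Y_k})$, with $Y_k$ independent of $\cS_{k-1}$. For the second, write the variables as $(c,x,y)$ with $c\in\cX^{k-2}$, and set
\[
b_c(x)=\overline{u_k(x)}\,\Psi_{k-1}(c,x).
\]
Then $T_k\overline{T_{k-1}}=-b_c(x)\overline{b_c(y)}$. Therefore
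\begin{equation}\label{e:id}
\E U(\cS_{k-1}+\delta_{Y_k})-\E U(\cS_k)=(k-1)\sum_{c}\sum_{x,y}b_c(x)\overline{b_c(y)}\,U(c,x,y).
\end{equation}

The function $\Psi_{k-1}(c,\cdot)$ lies in the span of $u_1,\dots,u_{k-1}$, which is orthogonal to $u_k$. Hence $\sum_xb_c(x)=0$. Discrete convexity, applied to the real and imaginary parts of $b_c$, shows that \eqref{e:id} is nonnegative.

Apply this for $k=m,m-1,\dots,2$ with $U(a)=\E V(a+\delta_{Y_{k+1}}+\dots+\delta_{Y_m})$. Since $\cS_1$ has the law of $\delta_{Y_1}$, the theorem follows. \qed

\subsection{Proof of Theorem~\ref{t:dip}}\label{s:pdip}
Suppose first that $K$ is a projection. On the disjoint union of two copies of $\cX$, consider the rank-$n$ projection $K\oplus(I-K)$. Its DPP consists of $\cS$ in the first copy and $\cX\setminus\cS'$ in the second. The $n$ vectors
\[
u_x=K\delta_x\oplus(I-K)\delta_x,\qquad x\in\cX,
\]
form an orthonormal basis of its range.

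Now identify the two copies. The DPP becomes the multiset $\cX+\cS-\cS'$. A draw from $|u_x|^2$ becomes a point $Y_x$ with $\P(Y_x=y)=2|K(x,y)|^2$ for $y\ne x$. Theorem~\ref{t:onb} gives
\begin{equation}\label{e:bern}
\E V(\cS-\cS')\le\E V\Big(\sum_x(\delta_{Y_x}-\delta_x)\Big),
\end{equation}
with the $Y_x$ independent.

Fix $x$ and an integer vector $a$ of total mass zero. Let $h(j)$ be the expectation of $V$ at $a$ plus $j$ independent copies of $\delta_{Y_x}-\delta_x$. Its second difference is an average of the quadratic forms in the definition of discrete convexity, with $b=\operatorname{law}(Y_x)-\delta_x$. So $h$ is convex, and $h(1)\le\E h(N)$ for $N\sim\mathrm{Poisson}(1)$.

Conditioning on the other terms, we may thus replace each term of \eqref{e:bern} in turn by a $\mathrm{Poisson}(1)$ number of independent copies. The resulting sum has the law of $\Pi$.

For a general kernel let $T=(K-K^2)^{1/2}$. The matrix
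\[
\begin{pmatrix}K&T\\T&I-K\end{pmatrix}
\]
is a projection on $\cX\sqcup\cX'$, where $\cX'$ is a copy of $\cX$. Its DPP restricts to $\cS$ on $\cX$; this is the dilation used in \cite{Ly}. Apply the projection case and collapse $\cX'$ to $\partial$. Dipoles inside $\cX'$ vanish. Those between $x$ and $\cX'$ have total intensity $2T^2(x,x)=2\Gamma(x,\partial)$ in each direction. \qed

\begin{proof}[Proof of the lower bound in Remark~\ref{r:sharp}]
Let $\Pi_0$ be defined as $\Pi$ but with means $\Gamma(x,y)$. Then $\Pi$ is a sum of two copies of $\Pi_0$, so $\E\|\Pi\|_\rho\le2\E\|\Pi_0\|_\rho$. Let $G$ be the compression to the range of $K$ of multiplication by $e^{is\varphi}$. By the Cauchy--Binet formula and $\lambda\le e^{\lambda-1}$,
\[
\E e^{is\langle\varphi,\cS-\cS'\rangle}=\det GG^*\le e^{\Tr GG^*-m}=\E e^{is\langle\varphi,\Pi_0\rangle}.
\]
Since $|r|=\frac2\pi\int_0^\infty(1-\cos sr)s^{-2}\,ds$, we get $\E|\langle\varphi,\cS-\cS'\rangle|\ge\E|\langle\varphi,\Pi_0\rangle|$. On a tree, $\|a\|_\rho$ is a nonnegative combination of terms $|\langle\varphi,a\rangle|$, one for each edge.
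\end{proof}

\subsection{Proof of Theorem~\ref{t:core}}
By \eqref{A}, $Z\le\|\cS-p\|_\rho$. Jensen's inequality, Lemma~\ref{l:ex} and Theorem~\ref{t:dip} give
\[
\E Z\le\E\|\Pi\|_\rho,\qquad \E e^{\lambda Z}\le\E e^{\lambda\|\Pi\|_\rho}\quad(\lambda\ge0).
\]
The triangle inequality gives $\E\|\Pi\|_\rho\le2D_1$.

Realize the $N_{xy}$ as the values at time $1$ of independent Poisson processes, and consider the Doob martingale of $\|\Pi\|_\rho$. It is a compensated jump process. Jumps of type $(x,y)$ occur at rate $2\Gamma(x,y)$ and have absolute value at most $\rho(x,y)$. The associated exponential supermartingale yields, for $0\le\lambda<3/\Delta$,
\[
\log\E e^{\lambda(\|\Pi\|_\rho-\E\|\Pi\|_\rho)}\le\sum_{x,y}2\Gamma(x,y)\big(e^{\lambda\rho(x,y)}-1-\lambda\rho(x,y)\big)\le\frac{D_2\lambda^2}{1-\lambda\Delta/3}.
\]
This is Bernstein's condition with variance $2D_2$, and Chernoff's bound gives the stated tail.

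For a single query, apply Jensen's inequality and Theorem~\ref{t:dip} to $V(a)=e^{\pm\lambda\langle f/p,a\rangle}$. The variable $\langle f/p,\Pi\rangle$ is centred and satisfies the same bound on its Laplace transform. \qed

\subsection{Proof of Theorem~\ref{t:lab}}
For $|A|\le m$, let $v(A)$ be the minimum of $\sum_{y\in A}c_{\iota(y)}(y)$ over injections $\iota:A\to\{1,\dots,m\}$. We write $A-y$ for $A\setminus\{y\}$. The first lemma is a form of the classical fact that marginal values are dual prices in an assignment problem \cite{Leo}.

\begin{lemma}\label{l:price}
Let $(x_1,\dots,x_m)$ be an optimal ordering of an $m$-set $A$. For every $i$,
\[
v(A-x_i)+c_i(x_i)=\min_{y\in A}\{v(A-y)+c_i(y)\}.
\]
\end{lemma}

\begin{proof}
Fix $y\in A$. Form a bipartite multigraph from the edges $(x_j,j)$ with $j\ne i$, the edges of an optimal injection of $A-y$, and the edge $(y,i)$. Every point has degree $2$, except $x_i$, which has degree $1$. Every label has degree at most $2$. So the graph splits into two matchings, one covering $A$ and one covering $A-x_i$. Comparing costs,
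\[
v(A)-c_i(x_i)+v(A-y)+c_i(y)\ge v(A)+v(A-x_i).\qedhere
\]
\end{proof}

The second lemma lets us treat $\xi_x$ as if it were independent of $\cS^x$.

\begin{lemma}\label{l:mult}
Let $G\ge0$ be a function on sets of size $m-1$, and let $w>0$ be a function on $\cX$. For every $x$,
\[
\E\min_{y\in\cS}G(\cS-y)w(y)\le\E G(\cS^x)\sum_yQ(x,y)w(y).
\]
\end{lemma}

\begin{proof}
Let $g$ and $h=\partial_xg/p(x)$ be the generating polynomials of $\cS$ and $\cS^x$. Write $w^A=\prod_{y\in A}w(y)$. Let $\E_w$ denote expectation for the sample reweighted by $w^\cS$, and put $\tilde G(A)=G(A)/w^A$. By (SC) for the reweighted sample,
\[
\E\min_{y\in\cS}G(\cS-y)w(y)=g(w)\,\E_w\min_{y\in\cS}\tilde G(\cS-y)\le g(w)\,\E_w\tilde G(\cS^x)=\frac{g(w)}{h(w)}\,\E G(\cS^x).
\]

It remains to bound $g/h$ by its tangent at $\mathbf 1$. This follows from a concavity theorem of \cite{BGLS}, and here is a direct argument. Write $g=z_x\,\partial_xg+g_0$, where $g_0$ and $\partial_xg$ do not depend on $z_x$. When all variables lie in the upper half-plane, stability forces $\operatorname{Im}(g_0/\partial_xg)\ge0$. So the real rational function $F(s)=(g/h)(w+s\mathbf1)$ maps the upper half-plane to itself. It has no pole in $[0,\infty)$, and therefore
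\[
F(s)=\alpha s+\beta-\sum_j\frac{r_j}{s+s_j},\qquad r_j,s_j>0.
\]
Thus $F(0)\le\beta$. By homogeneity $F(s)=s\,(g/h)(\mathbf1+w/s)$. Letting $s\to\infty$ gives
\[
\beta=\sum_yw(y)\big(p(y)-\P(y\in\cS^x)\big)=\sum_yQ(x,y)w(y).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:lab}]
By the definition of $\cS^x$, for any function $G$,
\begin{equation}\label{e:palm}
\E\sum_{y\in\cS}G(\cS-y)=\sum_xp(x)\,\E G(\cS^x)=\sum_i\sum_x\mu_i(x)\,\E G(\cS^x).
\end{equation}
Summing Lemma~\ref{l:price} over $i$ and taking expectations gives
\begin{equation}\label{e:sum}
\E v(\cS)+\sum_xp(x)\,\E v(\cS^x)=\sum_i\E\min_{y\in\cS}\{v(\cS-y)+c_i(y)\}.
\end{equation}
For any $i$ and $x$, choosing $y=\xi_x$ in (SC) gives
\begin{equation}\label{e:choice}
\E\min_{y\in\cS}\{v(\cS-y)+c_i(y)\}\le\E v(\cS^x)+\sum_yQ(x,y)c_i(y).
\end{equation}
Average \eqref{e:choice} over $x\sim\mu_i$ and insert it in \eqref{e:sum}. The terms $\E v(\cS^x)$ cancel, leaving $\E v(\cS)\le\kappa$.

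The arrays $(\P(X_i=y))_{i,y}$ arising from random orderings of $\cS$ form a compact convex set. The minimum of the linear functional $c$ on this set is $\E v(\cS)$. Adding constants to the $c_i$ shows that $\E v(\cS)\le\kappa$ for all real costs. So no hyperplane separates $(\nu_i(y))_{i,y}$ from the set, which proves the first assertion.

For the tail, we may assume $B>0$. Let $(X_i)$ now be an optimal ordering. Take $0<\lambda\le1/B$, $G=e^{\lambda v}$ and $M(\lambda)=\E e^{\lambda v(\cS)}$. Lemmas~\ref{l:price} and~\ref{l:mult} give
\[
\E\sum_iG(\cS-X_i)e^{\lambda c_i(X_i)}\le\sum_{i,x,y}\mu_i(x)\,\E G(\cS^x)\,Q(x,y)e^{\lambda c_i(y)}.
\]
Subtracting \eqref{e:palm},
\[
\E\sum_iG(\cS-X_i)\big(e^{\lambda c_i(X_i)}-1\big)\le\sum_{i,x,y}\mu_i(x)\,\E G(\cS^x)\,Q(x,y)\big(e^{\lambda c_i(y)}-1\big).
\]
Since $v(\cS-X_i)\ge v(\cS)-B$, the left side is at least $e^{-1}\lambda M'(\lambda)$. Since $v$ is increasing, (SC) gives $\E G(\cS^x)\le M(\lambda)$, so the right side is at most $(e-1)\lambda\kappa M(\lambda)$. Hence $(\log M)'\le e(e-1)\kappa\le5\kappa$ and $M(1/B)\le e^{5\kappa/B}$. Markov's inequality concludes the proof.
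\end{proof}

\subsection{Proof of Theorem~\ref{t:wq}}

\begin{proof}[The bound on $W_1$]
The first inequality is Jensen's. For the second, let $v(A,T)$ be the minimum total distance of an injection of $A$ into an $m$-set $T$. Put
\[
u(x,T)=\E v(\cS^x,T),\qquad r(x)=\sum_yQ(x,y)\rho(x,y).
\]
Use the points $x\in T$ as labels, with costs $\rho(x,\cdot)$. For the label $x$, apply \eqref{e:choice} at the point $x$. Then \eqref{e:sum} gives
\[
\E W_1(\cS,T)+\sum_xp(x)u(x,T)\le\sum_{x\in T}\big(u(x,T)+r(x)\big).
\]
Averaging over $T=\cS'$,
\[
\E W_1(\cS,\cS')\le D_1+\sum_xp(x)\Big(\E u\big(x,\cS'^{\,x}\cup\{x\}\big)-\E u(x,\cS')\Big).
\]
By (SC), $\cS'$ is obtained from $\cS'^{\,x}\cup\{x\}$ by moving $x$ to a point of law $Q(x,\cdot)$. By the triangle inequality, the difference in parentheses is at most $r(x)$. The total is at most $2D_1$.
\end{proof}

For general $q$ we shall add deterministic points to $\cS$ and remove them at the end. The removal uses a discrete analogue of the comparison between Wasserstein distances and negative Sobolev norms in \cite{Pey}.

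\begin{lemma}\label{l:cancel}
If $\alpha,\beta$ have equal mass and $0\le\gamma\le6\beta$, then $W_q(\alpha,\beta)\le7q\,W_q(\alpha+\gamma,\beta+\gamma)$.
\end{lemma}

\begin{proof}
Let $w=W_q(\alpha+\gamma,\beta+\gamma)$ and $s=6/7$. Adding $6\beta-\gamma$ to both measures and dividing by $7$ gives $W_q((1-s)\alpha+s\beta,\beta)\le w$.

Put $\beta_j=s^j\beta+(1-s^j)\alpha$. Then $\beta_{j+1}$ arises from $\beta_j$ by replacing $s^j\beta$ with $s^j((1-s)\alpha+s\beta)$. So $W_q(\beta_j,\beta_{j+1})\le s^{j/q}w$. Since $\beta_0=\beta$ and $\beta_j\to\alpha$, we get $W_q(\alpha,\beta)\le w/(1-s^{1/q})\le7qw$.
\end{proof}

\begin{proof}[The bounds on $W_q$]
Write $\eta=D_q^{1/q}$. Steps 1 to 3 construct an integer-valued measure close to a padded version of $p$. Step 4 uses it to choose the strata in Theorem~\ref{t:lab}.

\smallskip
\emph{Step 1: a net whose points are heavy.} We use the filtering method of \cite{CGTS}. Let $r(x)^q=\sum_yQ(x,y)\rho(x,y)^q$, so that $\sum_xp(x)r(x)^q=D_q$. Scan $\cX$ in order of nondecreasing $r$. Keep $x$ unless a point already kept lies within distance $4r(x)$. Let $\cN$ be the set of kept points, let $\tau(x)$ be a point of $\cN$ nearest to $x$, and let $\tilde p=\tau_*p$.

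We have $\rho(x,\tau(x))\le4r(x)$. Both marginals of $\Gamma$ equal $p$, so Minkowski's inequality gives
\begin{equation}\label{e:net}
W_q(p,\tilde p)\le4\eta,\qquad\sum_{x,y}\Gamma(x,y)\rho(\tau(x),\tau(y))^q\le(9\eta)^q.
\end{equation}

Distinct $v,v'\in\cN$ satisfy $\rho(v,v')>4\max\{r(v),r(v')\}$. So $\tau$ maps the closed ball of radius $2r(v)$ about $v$ to $v$. By Markov's inequality this ball has $Q(v,\cdot)$-mass at least $1/2$. Since $Q(v,y)\le p(y)$, we conclude that $\tilde p(v)\ge1/2$ for every $v\in\cN$.

\smallskip
\emph{Step 2: a cheap flow that removes fractional parts.} Let $\rho'$ be the shortest-path metric on $\cN$ with edge lengths $\rho^q$. Apply the bound on $W_1$ to the pseudometric $\rho'(\tau(x),\tau(y))$. By \eqref{e:net}, some realization $Z_0$ of $\tau_*\cS$ satisfies $\|\tilde p-Z_0\|_{\rho'}\le2(9\eta)^q$. That is,
\[
\tilde p-Z_0=\sum_{\{u,v\}}J_{uv}(\delta_u-\delta_v),\qquad\sum_{\{u,v\}}|J_{uv}|\,\rho(u,v)^q\le2(9\eta)^q.
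\]
We call the last sum the \emph{cost} of such a representation.

If the support of $J$ contains a cycle, push flow around it, in a direction that does not increase the cost, until an edge vanishes. We may thus assume that $J$ is supported on a spanning tree of $\cN$. Root this tree and let $u^+$ be the parent of $u$. Subtracting the nearest integer from each coefficient does not increase the cost, and gives
\begin{equation}\label{e:tree}
\tilde p\equiv\sum_{u\ne\mathrm{root}}f_u(\delta_u-\delta_{u^+})\pmod{\mathbb Z^\cN},\qquad|f_u|\le\tfrac12.
\end{equation}

\smallskip
\emph{Step 3: bounding the flow at each vertex.} Fix $v$ and list its children by nonincreasing distance to $v$. Cut the list into consecutive blocks, closing a block as soon as its sum of $|f_u|$ reaches $1/2$. This gives blocks $C_1,\dots,C_k$ with sums in $[1/2,1)$, and a possibly empty remainder $C_{k+1}$ with sum below $1/2$. Let $h_j$ be the last element of $C_j$ for $j\le k$, and let $h_{k+1}=v$. Then
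\[
\sum_{u:\,u^+=v}f_u(\delta_u-\delta_v)=\sum_{j=1}^{k+1}\sum_{u\in C_j}f_u(\delta_u-\delta_{h_j})+\sum_{j=1}^kF_j(\delta_{h_j}-\delta_{h_{j+1}}),
\]
where $F_j$ is the sum of $f_u$ over $C_1\cup\dots\cup C_j$. Substitute this in \eqref{e:tree} for every $v$, and reduce each $F_j$ modulo $1$ to $[-1/2,1/2]$.

For $u\in C_j$, the distance $\rho(u,h_j)$ is at most $2\rho(u,v)$. If $j\le k$, so is $\rho(h_j,h_{j+1})$, and $|F_j|\le\sum_{u\in C_j}|f_u|$. Hence the cost grows by a factor of at most $2^{q+1}$. It is now at most $4(18\eta)^q\le(72\eta)^q$.

In the new representation, the absolute coefficients of the terms involving a given vertex sum to at most $3$. Its role as a child contributes at most $2$, from one block and two links. Its role as a parent contributes at most $1$, from the remainder and one link.

Let $\gamma=3\sum_{v\in\cN}\delta_v$, and let $Z$ be $\tilde p+\gamma$ minus the new representation. Then $Z$ is integer-valued and nonnegative. It is obtained from $\tilde p+\gamma$ by moving mass directly along each term, since every vertex holds enough mass for all its outgoing moves. Therefore
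\begin{equation}\label{e:Z}
W_q(\tilde p+\gamma,Z)\le72\eta,\qquad W_q(p+\gamma,Z)\le76\eta.
\end{equation}

\smallskip
\emph{Step 4: matching the sample.} Add to the ground set three new elements at distance zero from each $v\in\cN$, and include them in the sample with probability one. The enlarged sample $\cS+\gamma$ is strongly Rayleigh of fixed size. Its mean is $p+\gamma$, and $D_q$ is unchanged.

Write $Z=\sum_i\delta_{z_i}$. An optimal plan from $p+\gamma$ to $Z$ splits $p+\gamma$ into probability measures $\mu_i$, where $\mu_i$ is sent to $z_i$. Apply Theorem~\ref{t:lab} with $c_i=\rho(\cdot,z_i)^q\le\Delta^q$. By \eqref{e:Z} and Minkowski's inequality,
\[
\kappa^{1/q}=\Big(\sum_{i,x,y}\mu_i(x)Q(x,y)\rho(y,z_i)^q\Big)^{1/q}\le76\eta+\eta.
\]
So $Y=W_q(\cS+\gamma,Z)$ satisfies $(\E Y^q)^{1/q}\le77\eta$. Also $Y\le385\eta+\Delta t^{1/q}$ with probability at least $1-e^{-t}$.

By Step 1, $\gamma\le6\tilde p$. Lemma~\ref{l:cancel}, \eqref{e:net} and \eqref{e:Z} now give
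\[
W_q(\cS,p)\le4\eta+7q\,W_q(\cS+\gamma,\tilde p+\gamma)\le4\eta+7q\,(Y+72\eta).
\]
Both bounds follow. Finally, \eqref{e:com} follows by applying \eqref{e:var} to each coordinate.
\end{proof}

\subsection{Proof of Theorem~\ref{t:hol}}
The calibration is the usual maximum-entropy argument. The function
\[
\theta\mapsto\log\sum_{|A|=m}|\det M_A|^2\exp\Big(\sum_{x\in A}\theta_x-\frac mn\sum_{x\in\cX}\theta_x\Big)
\]
is unchanged by adding a constant to $\theta$. On the hyperplane $\sum_x\theta_x=0$ it tends to infinity with $\|\theta\|$, because every $A$ has a positive coefficient and $m<n$. So it has a minimizer $\theta$. The vanishing of the gradient there says that $p\equiv m/n$ for $w=e^\theta$.

By the Cauchy--Binet formula, the kernel $K$ of \eqref{e:hol} is the projection onto the functions $\sqrt w\,P$, where $P$ is a holomorphic polynomial of degree at most $\ell$. Let $K_0$ be the projection for degree at most $\ell-1$. Let $Z_j$ be multiplication by the $j$-th complex coordinate. Since $Z_j$ is normal, $(I-K)Z_jK$ and $KZ_j(I-K)$ have the same Hilbert--Schmidt norm. Also $(I-K)Z_jK_0=0$. For the Euclidean metric we obtain
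\begin{align}
D_2&=\sum_{j=1}^k\|Z_jK-KZ_j\|_{\mathrm{HS}}^2=2\sum_{j=1}^k\|(I-K)Z_j(K-K_0)\|_{\mathrm{HS}}^2\notag\\
&\le2R^2\Tr(K-K_0)=2R^2m\,\frac{k}{\ell+k}\le2eR^2m^{1-2/d}.\label{e:D2}
\end{align}
The last step uses $m\le(e(\ell+k)/k)^k$.

We have $\Delta\le2R$, and $D_1\le\sqrt{mD_2}$ by the Cauchy--Schwarz inequality. Moreover $n^{-1}L_\cS(f)=m^{-1}\Lambda(f)$. Apply Theorem~\ref{t:core} to the queries $pf$ with $f$ $1$-Lipschitz, and divide by $m$. Since $2\sqrt{2e}<5$, this gives (i) and (ii). Part (iii) follows from Theorem~\ref{t:wq} with $q=2$, because $W_2(\frac1m\cS,\frac1n\cX)=m^{-1/2}W_2(\cS,p)$. \qed

\end{document}
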